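# ON POSTERIOR DISTRIBUTIONS AND THE SIZE OF SEQUENTIAL SAMPLES

Claude

*Autonomous unpublished manuscript*

**I. Introduction.** Let $X_1,X_2,\dots$ be independent observations with a common distribution $p_\theta$, $\theta\in\Theta$. Suppose that they are taken one at a time until a decision of prescribed accuracy can be made. When $\Theta$ has two points, the theorem of Wald and Wolfowitz [2] says that one should stop as soon as the posterior distribution is sufficiently concentrated. No test with the same probabilities of error is faster at either point.

Wald [3] proposed the same rule, with weight functions, for composite hypotheses, and LeCam [1] derived his bounds on posterior probabilities with sequential estimation in view. Apart from special models, the optimality results known for such rules are asymptotic and need regularity conditions [4], [5], [6], [7]. The general complete class theorems [8] concern Bayes procedures defined by backward induction, whose stopping boundaries are not constant.

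The present paper extends the theorem of Wald and Wolfowitz, up to universal constants, to composite problems. It also determines which expected sample sizes are possible. The family is assumed dominated throughout, and the bounds are not asymptotic.

The main result is Theorem 2. It assumes a family which is continuous in total variation, a compactness condition and a bounded continuous loss. Given any sequential procedure of risk at most $\delta$, and any $\gamma>\delta$, it provides a prior for which the rule "stop when the posterior risk falls to $\gamma$" has the following properties at **every** $\theta$. Its risk is at most $4\gamma$, and its expected sample size is at most $1+4\delta/(\gamma-\delta)$ times that of the given procedure. Ties may have to be randomized.

In particular, consider two hypotheses which are compact in total variation, and error bounds at most $1/4$. Every sequential test is then matched by one of Wald's weighted tests, with the same error bounds and at most 12 times the expected sample size at every point. Compactness cannot be omitted here. For one-sided tests of a simple hypothesis it can be omitted, and the factor tends to 2 as the size tends to zero (Theorem 3). These priors depend on the competing procedure and are not explicit.

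Theorem 1 assumes only a lower semicontinuous loss on a compact decision space. It shows that, up to universal constants, a function $N(\theta)$ is a possible expected sample size if and only if every finitely supported prior has a posterior which is likely to be concentrated at time $N(\theta)$.

Theorems 4 and 5 evaluate the sample sizes of tests through the Hellinger transforms of [1]. For simple or convex hypotheses, the optimal size has the order of $1/[1-\omega(\alpha)]$, where $\omega$ is the transform for one observation and $\alpha=1/\log(1/\delta)$. This holds whether or not the information numbers are finite. For a simple hypothesis, a series of transforms tells which sizes can be attained at all alternatives simultaneously.

The closest earlier results on these questions seem to be the following. Hoeffding and Wolfowitz [9] studied the existence of sequential tests. Degenne and Serré [10] found the first order rate, as $\delta\to0$, for general composite hypotheses. Farrell [11] discovered the iterated logarithm that nearby alternatives require, and Agrawal, Ram and Ramdas [12] extended his lower bound. Pensia, Jog and Loh [13] showed that transforms of small order govern fixed sample tests of two simple hypotheses with unequal errors.

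Section II contains the definitions and three preliminary results. Section III gives the criterion for attainability. Section IV treats the rules based on posterior distributions, and Section V the Hellinger transforms.

**II. Sequential procedures.** The observations take values in a space $(\mathcal X,\mathcal A)$ with $\mathcal A$ countably generated. Each $p_\theta$ has a density $f_\theta$ with respect to a probability measure $m$. Write $f_{\theta,n}$ for the density of $n$ observations and $P_\theta$ for the law of the whole sequence. The decision space $D$ is compact metric. The loss $\ell(\theta,a)\in[0,\infty]$ is lower semicontinuous in $a$. Unless otherwise stated, $C$ denotes a universal constant.

A procedure consists of a stopping time $\tau\in\{1,2,\dots,\infty\}$ and a decision $a$ taken if $\tau<\infty$. Both may be randomized. Its risk is
$$R(\theta)=E_\theta[\ell(\theta,a);\ \tau<\infty].$$
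Let $N$ map $\Theta$ into $[1,\infty]$ and let $\delta>0$. The pair $(N,\delta)$ is *attainable* if some procedure has $R(\theta)\le\delta$ and $E_\theta\tau\le N(\theta)$ for all $\theta$.

A *one-sided test of size $\delta$* of a set $B\subset\Theta$ is a stopping time such that $P_t(\tau<\infty)\le\delta$ for all $t\in B$. This is the case where the only decision is to reject $B$.

A procedure can be identified with a sequence $d$ of positive kernels $d_n(da\mid x_1,\dots,x_n)$ such that $\sum_n d_n(D\mid\cdot)\le1$. The kernel $d_n$ gives the probability of stopping at time $n$ with a decision in $da$. Regard it as an element of the dual of $L_1(m^n;C(D))$, with the weak-star topology. The procedures then form a compact metrizable convex set (compare [8]). On this set $P_\theta(\tau\le n)$ is continuous and $R(\theta)$ is lower semicontinuous.

To *repeat* a procedure is to start it afresh on the following observations each time it stops. Let $S_0=0$, and let $S_i$ be the time at which the $i$-th run ends, so that $S_1=\tau$. Let $e_{i,n}(x_1,\dots,x_n)$ be the conditional probability that $S_i=n$ given the observations. Let $\sigma$ be another stopping time on the same observations, with independent randomization, and put
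$$K(\theta)=\sum_{i\ge1}P_\theta(S_i<\sigma).$$

**Lemma 1.** *One has $P_\theta(\sigma>\tau)\le K(\theta)$ and $E_\theta\sigma\le[1+K(\theta)]E_\theta\tau$.*

*Proof.* The first probability is the first term of $K$. For the second inequality one may assume $E_\theta\tau<\infty$. Then $\sigma\le\sum_{i\ge0}(S_{i+1}-S_i)1\{S_i<\sigma\}$, and the two factors of each term are independent.

The next lemma turns a bound on the median of $\tau$ into a bound on its mean, without knowledge of the median. It uses truncated restarts, a device familiar from [14]. Here the restarts must also be kept from favoring runs which end early with a bad decision.

**Lemma 2.** *From any procedure $(\tau,a)$ of risk $R$ one can construct another, with stopping time $\tau'$, whose risk is at most $CR(\theta)$ for every $\theta$, and such that $E_\theta\tau'\le CN$ whenever $P_\theta(\tau\le N)\ge1/2$.*

*Proof.* For each $j\ge1$, take the observations whose index is congruent to $2^{j-1}$ modulo $2^j$, and deal them in turn to $16j$ copies of the procedure. All copies are independent. Let $V_j$ be the $4j$-th smallest of the durations in the $j$-th group. At time $16j2^jv$ each copy in this group has been dealt $v$ observations. Hence
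$$M=\min_j\,16j2^jV_j$$
is a stopping time. After time $M$, run fresh copies in succession, abandoning each after $M$ observations. Adopt the decision of the first one that ends.

Fix $\theta$ and let $F(v)=P_\theta(\tau\le v)$. Given a finite $M$, the second stage uses at most $M/F(M)$ observations on the average, and its risk is at most $R(\theta)/F(M)$.

The set $\{v<\infty:F(v)\le u\}$ is an initial segment of probability at most $u$. If it contains $M$, it contains some $V_j$, and hence $4j$ durations of the $j$-th group. Thus, for $u\le1/22$,
$$P_\theta\{M<\infty,\ F(M)\le u\}\le\sum_j\binom{16j}{4j}u^{4j}\le\sum_j(11u)^{4j}\le2(11u)^4 .$$
It follows that $E_\theta[F(M)^{-2};M<\infty]\le C$. This proves the assertion about the risk.

If $F(N)\ge1/2$, Hoeffding's inequality gives $P_\theta(V_j>N)\le e^{-2j}$. By independence, $P_\theta(M>16j2^jN)\le e^{-j^2}$. Therefore $E_\theta M^2\le CN^2$, and Schwarz's inequality gives $E_\theta[M+M/F(M)]\le CN$. This completes the proof.

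Let $\rho$ be a finite measure on $\Theta$. It will have countable support, except where $\Theta$ carries the topology of Section IV. Put
$$g_{n,\rho}=\int f_{t,n}\,\rho(dt),\qquad y_n(a)=\frac1{g_{n,\rho}}\int\ell(t,a)f_{t,n}\,\rho(dt),\qquad Y_n=\inf_a y_n(a).$$
Thus $Y_n$ is the posterior risk. A nonintegral time index stands for its integer part. For a prior $\pi$, let $\mathbf P_\pi$ be the joint law of $\theta$, the observations and the randomizations.

**Proposition 1.** *Let a procedure of risk at most $\delta$ be repeated. For every prior $\pi$, every $\gamma>0$ and every $i\ge1$,*
$$\mathbf P_\pi\{S_i<\infty,\ Y_{S_1}\ge\gamma,\dots,Y_{S_i}\ge\gamma\}\le(\delta/\gamma)^i .$$

*Proof.* Call this event $G_i$, let $G_0$ be the whole space, and let $a_i$ be the decision of the $i$-th run. The conditional expectation of $\ell(\theta,a_i)$ at time $S_i$ is $y_{S_i}(a_i)\ge Y_{S_i}$. Therefore
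$$\gamma\,\mathbf P_\pi(G_i)\le\mathbf E_\pi[\ell(\theta,a_i);\ G_{i-1},\ S_i<\infty]\le\delta\,\mathbf P_\pi(G_{i-1}).$$
The last step holds because, given $\theta$ and the first $i-1$ runs, the $i$-th run is a fresh copy of the procedure. The result follows by induction.

**III. Attainable sample sizes.** Say that *posteriors reach the level $\delta$ at speed $N$* if, for every finitely supported prior $\pi$,
$$\mathbf P_\pi\{N(\theta)<\infty,\ Y_{N(\theta)}>\delta\}\le\tfrac18 .$$
This condition involves no stopping rule, and it is an average over the prior.

**Theorem 1.** *Under the assumptions of Section II, if $(N,\delta)$ is attainable, then posteriors reach the level $16\delta$ at speed $16N$. Conversely, if posteriors reach the level $\delta$ at speed $N$, then $(CN,C\delta)$ is attainable.*

*Proof.* Let $(\tau,a)$ attain $(N,\delta)$. Let $Z_n$ be the conditional expectation, under $\mathbf P_\pi$, of $\ell(\theta,a)1\{\tau<\infty\}$ given the first $n$ observations and the randomization. This is a nonnegative martingale of mean at most $\delta$, and $Y_n\le Z_n$ when $\tau\le n$. Each of the events $\{\sup_nZ_n>16\delta\}$ and $\{\tau>16N(\theta)\}$ has probability at most $1/16$. This gives the first statement.

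For the converse, let $R_j(\theta,d)$ be the risk of the procedure $d$ for the loss $\min(\ell,j)$. Put
$$H_j(\theta,d)=P_\theta\{\tau>N(\theta)\}+R_j(\theta,d)/(4\delta).$$
This function is bounded, affine and lower semicontinuous in $d$.

Let $\pi$ be a prior on a finite set $T$. Stop at the first $n\ge1$ for which $Y_n\le\delta$, and take a decision of posterior risk at most $5\delta/4$. It can be selected measurably from a countable set, since $T$ is finite. For this procedure the $\pi$-average of $H_j$ is at most $1/8+5/16<1/2$.

It follows that some procedure satisfies $H_j(\theta,d)\le1/2$ for all $\theta\in T$. Otherwise the convex set of vectors $\{H_j(\theta,d);\theta\in T\}$ could be separated from the orthant $\{z:\max z_\theta\le1/2\}$. The separating functional would be a prior for which all averages are at least $1/2$.

Since $H_j$ increases with $j$, the closed sets $\{d:H_j(\theta,d)\le1/2\}$ have the finite intersection property. A point common to all of them is a procedure of risk at most $2\delta$ such that $P_\theta\{\tau\le N(\theta)\}\ge1/2$ for every $\theta$. Lemma 2 completes the proof.

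**IV. Stopping on the posterior risk.** Call a procedure a *$\gamma$-rule* for the prior $\pi$ if it behaves as follows, almost surely for every $\theta$. At each time $n\ge1$ that it reaches, it stops if $Y_n<\gamma$ and continues if $Y_n>\gamma$. On stopping it takes a decision which minimizes $y_n$. Randomization serves only to settle ties.

We shall use the following assumptions.

(B1) *The space $\Theta$ is locally compact, separable and metric, and $\theta\mapsto p_\theta$ is continuous in total variation.*

(B2) *There are measurable sets $\mathcal X_j$ increasing to $\mathcal X$ such that each function $\theta\mapsto p_\theta(\mathcal X_j)$ vanishes at infinity.*

(B3) *The loss is bounded and continuous on $\Theta\times D$.*

Assumption (B2) is automatic when $\Theta$ is compact. Both (B1) and (B2) hold for every translation family of Lebesgue densities on $R^k$. Under (B1) the densities can be chosen jointly measurable.

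**Theorem 2.** *Let (B1), (B2) and (B3) hold, and let $(\tau,a)$ be any procedure of risk at most $\delta$. Take $\gamma>\delta>0$ and $\eta>0$, and put*
$$\kappa=\frac{(1+\eta)^2}{\eta}\cdot\frac{\delta}{\gamma-\delta}.$$
*There is a prior $\pi$ and a $\gamma$-rule for $\pi$, with stopping time $\sigma$ and risk $R$, such that for every $\theta\in\Theta$*
$$R(\theta)\le(1+\eta)^2\gamma,\qquad P_\theta(\sigma>\tau)\le\kappa,\qquad E_\theta\sigma\le(1+\kappa)E_\theta\tau .$$

The bounds quoted in the introduction correspond to $\eta=1$. Proposition 1 gives such inequalities on the average, for any prior. We pass to every $\theta$ by the argument of Ky Fan's minimax inequality [15]. This requires a continuity lemma.

Fix a prior $\mu$ of full support. By (B1) the set $\{g_{n,\mu}=0\}$ is null for every $P_\theta$. For a measure $\nu$ of mass at most one, let $y_n^\nu$ and $Y_n^\nu$ be the posterior risks for $\eta\mu+\nu$. Set them equal to zero on that null set.

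**Lemma 3.** *If $\nu_k\to\nu$ vaguely, then $\sup_a|y_n^{\nu_k}(a)-y_n^\nu(a)|\to0$ in $m^n$-measure for each $n\ge1$.*

*Proof.* The map $t\mapsto1_{\mathcal X_j^n}f_{t,n}\,\ell(t,\cdot)$ is continuous from $\Theta$ to $L_1(m^n;C(D))$ and vanishes at infinity. By a partition of unity it is a uniform limit of finite sums $\sum u_i(t)v_i$, with $u_i$ continuous and compactly supported. Its integrals for $\nu_k$ therefore converge in norm to its integral for $\nu$. The same is true with $\ell$ replaced by 1. Since $j$ is arbitrary, the numerators and denominators converge in measure. The denominators are at least $\eta g_{n,\mu}$, and the lemma follows.

*Proof of Theorem 2.* For a procedure $d$ with stopping time $\sigma$, let $K(\theta,d)$ be the sum of Section II, formed with the repetitions of the given procedure. Explicitly,
$$K(\theta,d)=\sum_{i,n}\int e_{i,n}\Big[1-\sum_{l\le n}d_l(D\mid\cdot)\Big]f_{\theta,n}\,dm^n .$$
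Put
$$H(\theta,d)=\frac{R(\theta,d)}\gamma+\eta\,\frac{\gamma-\delta}{\delta}\,K(\theta,d).$$
This is a series of nonnegative terms, each jointly continuous in $(\theta,d)$. It is therefore lower semicontinuous. By Lemma 1 it suffices to find a $\gamma$-rule $d$ such that $H(\theta,d)\le(1+\eta)^2$ for all $\theta$.

We first smooth the rules. Let $s_k$ be a continuous function with values in $[0,1]$, equal to one on $[0,\gamma]$ and to zero on $[\gamma+1/k,\infty)$. Let $d^{k,\nu}$ be the procedure which, on reaching time $n$, stops with probability $s_k(Y^\nu_n)$. It then draws its decision from the density proportional to
$$[\,Y_n^\nu+1/k-y_n^\nu(a)\,]^+$$
with respect to a fixed probability measure of full support on $D$. The $n$-th kernel of this procedure is a continuous function, for the total variation norm, of $(y^\nu_1,\dots,y^\nu_n)\in C(D)^n$. By Lemma 3, the map $\nu\mapsto d^{k,\nu}$ is continuous.

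Suppose that $\nu$ has mass one, and take averages for the prior $(\eta\mu+\nu)/(1+\eta)$. The decisions of $d^{k,\nu}$ have posterior risk at most $\gamma+2/k$. Hence the average of $R$ is at most $\gamma+2/k$. The procedure continues only while $Y_n^\nu>\gamma$. Hence, by Proposition 1, the average of $K$ is at most $\sum_{i\ge1}(\delta/\gamma)^i=\delta/(\gamma-\delta)$. Since $H\ge0$, this gives
$$\int H(\theta,d^{k,\nu})\,\nu(d\theta)\le c_k,\qquad c_k=(1+\eta)\Big(1+\eta+\frac2{k\gamma}\Big).\tag{1}$$

Let $\theta_1,\theta_2,\dots$ be dense in $\Theta$. In the simplex of probability measures carried by $\theta_1,\dots,\theta_k$, consider the closed sets
$$F_i=\{\nu:H(\theta_i,d^{k,\nu})\le c_k\}.$$
By (1), each $\nu$ belongs to $F_i$ for some $\theta_i$ in its support. The lemma of Knaster, Kuratowski and Mazurkiewicz states that closed sets with this property have a common point. Call it $\nu_k$.

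Along a subsequence, $\nu_k$ converges vaguely to some $\nu$ and $d^{k,\nu_k}$ converges to some procedure $d$. Lower semicontinuity in $d$ gives $H(\theta_i,d)\le(1+\eta)^2$ for each $i$. Lower semicontinuity in $\theta$ extends this to all of $\Theta$.

Let $\pi$ be $\eta\mu+\nu$ normalized. It remains to show that $d$ is a $\gamma$-rule for $\pi$. This amounts to the vanishing, for each $n$, of two integrals of nonnegative functions:
$$\iint[\,y^\nu_n(a)-\min(Y^\nu_n,\gamma)\,]\,d_n(da\mid\cdot)\,dm^n,\qquad\int(\gamma-Y^\nu_n)^+\Big[1-\sum_{l\le n}d_l(D\mid\cdot)\Big]dm^n .$$
With $(\nu_k,d^{k,\nu_k})$ in place of $(\nu,d)$, the first is at most $2/k$ and the second is zero. By Lemma 3 and the boundedness of the loss, replacing $y^{\nu_k}_n$ by $y_n^\nu$ in the integrands changes them by amounts which tend to zero. With the integrands fixed, both integrals are continuous in the procedure. They therefore vanish at $d$, and the theorem is proved.

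Wald's *weighted test* of two hypotheses $\Theta_0,\Theta_1$ uses a probability measure $\pi_i$ on each. It samples until $g_{n,\pi_1}/g_{n,\pi_0}$ leaves a fixed interval with positive finite endpoints. We allow randomization at the endpoints.

**Corollary 1.** *Let $\Theta_0$ and $\Theta_1$ be sets of distributions which are compact in total variation. Suppose that a sequential test, with stopping time $\tau$, errs with probability at most $\delta_i$ on $\Theta_i$, where $0<\delta_i\le1/4$. Then some weighted test obeys the same error bounds and has $E_\theta\sigma\le12E_\theta\tau$ at every point of both hypotheses.*

*Proof.* Let $\Theta$ be the disjoint union, and let the loss of a wrong decision on $\Theta_i$ be $1/\delta_i$. Repeat the test until one decision leads the other by five.

On $\Theta_i$, raise $(1-\delta_i)/\delta_i$ to the lead of the wrong decision, and replace the result by zero if a run fails to end. This is a supermartingale. The probability of error is therefore at most $[\delta_i/(1-\delta_i)]^5\le4\delta_i/243$.

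If $E_\theta\tau<\infty$, the lead of the right decision has drift at least $1/2$. By Wald's identity the expected sample size is at most $10E_\theta\tau$.

Apply Theorem 2 with $\delta=4/243$, $\gamma=4/9$ and $\eta=1/2$. The risk is at most one, and $\kappa=9/52<1/5$. The rule stops when the posterior probability of one of the $\Theta_i$ falls to $4\delta_i/9$, so it is a weighted test.

*Remark 1.* Probabilities of error are lower semicontinuous. Thus, for totally bounded hypotheses, the corollary holds with weights on their closures. This covers all hypotheses on a finite sample space.

*Remark 2.* The closures are needed. Let $m$ be fair coin tossing on $\{-1,1\}^{\mathbb N}$ and let $f_k(x)=1+x_k/(k+1)$, $k\ge1$. The hypotheses are that $k$ is even and that $k$ is odd. Stop when some $f_{k,n}$ reaches $2^k/\delta$, and announce the parity of that $k$. This test has errors at most $\delta$ and finite expected sample sizes.

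We claim that every weighted test terminates almost surely under $m$. Let $w_k$ be the posterior weights at time $n$ for the prior $(\pi_0+\pi_1)/2$. Given the past, the processes $w_kf_{k,n+l}/f_{k,n}$ are independent martingales in $l$. They tend to zero and at most double at each step.

Take $M\ge2$. The $k$-th process reaches $M$ with probability at least $w_k/(2M)$. Independently, the sum of the others stays below 2 with probability at least $1/2$. These joint events are disjoint for different $k$. So, with conditional probability at least $1/(4M)$, some $k$ later has posterior odds at least $M/2$. For $M$ large this stops the test. The claim now follows from Lévy's zero-one law.

Since $p_k\to m$ along both parities, the supremum of the probability of error of any weighted test is at least $1/2$.

For a simple hypothesis, the one-sided mixture tests of Robbins [16] need no topology and no randomization.

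**Theorem 3.** *Let the dominated family be arbitrary. Let $\tau$ be a one-sided test of size $\delta\in(0,1)$ of a single point $t$, and let $\gamma\in(0,1)$. There is a countably supported prior $\pi$ such that*
$$\sigma=\inf\{n\ge1:g_{n,\pi}\ge f_{t,n}/\gamma\}$$
*has size $\gamma$ and satisfies, for every $\theta$,*
$$E_\theta\sigma\le\Big[1+\frac{\delta}{\gamma(1-\sqrt\delta)^2}\Big]E_\theta\tau .$$

*Proof.* The size is at most $\gamma$ by the maximal inequality for supermartingales. Let $w_i=(1-\sqrt\delta)\delta^{(i-1)/2}$ and $b_i=\delta^i/(\gamma w_i)$. For countably supported finite measures $\rho$ put
$$\Phi_i(\rho)=\sum_n\int e_{i,n}\min(g_{n,\rho},f_{t,n}/\gamma)\,dm^n .$$
Then $\Phi_i(\rho)\le P_t(S_i<\infty)/\gamma\le\delta^i/\gamma$.

Consider the measures such that $\Phi_i(\rho)\ge b_i\|\rho\|$. They include zero, and they have mass at most $w_i$. Since $\Phi_i$ is norm continuous, the supremum of a chain of such measures is again one of them. Let $\rho_i$ be a maximal one.

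By maximality, the right derivative of $\Phi_i$ at $\rho_i$ in the direction of a unit mass at $\theta$ is at most $b_i$. That is,
$$P_\theta\{S_i<\infty,\ g_{S_i,\rho_i}<f_{t,S_i}/\gamma\}\le b_i\quad\text{for all }\theta .$$
Since $\sum w_i=1$, there is a countably supported prior $\pi\ge\sum\rho_i$. For it $P_\theta(S_i<\sigma)\le b_i$. Finally $\sum b_i=\delta/[\gamma(1-\sqrt\delta)^2]$, and Lemma 1 applies.

The first order condition used here is akin to that of the reverse information projection, which serves in [17] to choose the *denominator* of a Bayes factor at a fixed sample size.

**V. Evaluation by Hellinger transforms.** For nonempty subsets $A,B$ of $\Theta$ and $\alpha\in(0,1/2]$, let
$$\varphi_n(\alpha;A,B)=\sup_{\mu,\nu}\int g_{n,\mu}^{1-\alpha}\,g_{n,\nu}^{\alpha}\,dm^n,$$
where $\mu$ and $\nu$ range over the finitely supported priors on $A$ and $B$. The next lemma collects facts which are essentially in [1] and [18].

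**Lemma 4.** (i) *One has $\varphi_{n+n'}\le\varphi_n\varphi_{n'}$.*

(ii) *Let $0<\beta\le e^{-2}$. Suppose that a test function $\psi$ of $n$ observations has expectation at least $11/12$ on $A$ and at most $\beta$ on $B$. Then $\varphi_n(\alpha;A,B)\le2/3$ for $\alpha=1/\log(1/\beta)$.*

(iii) *For each $c>0$ there is a test function $\psi$ of $n$ observations such that $E_\theta(1-\psi)+cE_t\psi\le c^\alpha\varphi_n(\alpha;A,B)$ for all $\theta\in A$ and $t\in B$.*

*Proof.* Given the first $n$ observations, the conditional laws of the next $n'$ are again finite mixtures over $A$ and over $B$. Integrating over the latter observations first gives (i).

For (ii), split the integral by means of $\psi$ and $1-\psi$. Hölder's inequality bounds it by $\beta^\alpha+12^{-(1-\alpha)}\le e^{-1}+12^{-1/2}<2/3$.

For (iii), note that for given $\mu,\nu$ the smallest average of the left side is $\int\min(g_{n,\mu},cg_{n,\nu})\,dm^n\le c^\alpha\varphi_n$. Separation and compactness then apply as in Theorem 1.

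**Theorem 4.** *Let $0<\delta\le e^{-2}$ and $\alpha=1/\log(1/\delta)$. Let $N^*$ be the infimum of $\sup_{\theta\in A}E_\theta\tau$ over the one-sided tests of $B$ of size $\delta$. Let $n^*$ be the first $n\ge1$ such that $\varphi_n(\alpha;A,B)\le2/3$, or infinity if there is none. Then*
$$n^*/12\le N^*\le8n^* .$$
*If $A$ and $B$ index convex sets of distributions, for instance single points, then*
$$\frac1{36[1-\omega(\alpha)]}\le N^*\le\frac{12}{1-\omega(\alpha)},\qquad\omega(\alpha)=\sup_{\theta\in A,\,t\in B}\int f_\theta^{1-\alpha}f_t^\alpha\,dm .$$

*Proof.* If $E_\theta\tau\le N$ on $A$, apply (ii) to the event $\{\tau\le12N\}$. This gives $n^*\le12N$.

For the upper bound, apply (iii) for each $j\ge1$ with $c=2^j/\delta$ and $n=(3+2j)n^*$. By (i) the right side is at most
$$e\,2^{j/2}(2/3)^{3+2j}\le0.81\,(0.63)^j .$$
Stop at the first of these tests that rejects. The size is at most $\sum\delta2^{-j}=\delta$. On $A$,
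$$E_\theta\tau\le5n^*+2n^*\sum_j0.81\,(0.63)^j\le8n^* .$$

In the convex case $\varphi_1=\omega$. By (i) and by the use of point masses, $\varphi_n=\omega^n$. Since $1-n(1-\omega)\le\omega^n\le e^{-n(1-\omega)}$, it follows that $1/[3(1-\omega)]\le n^*\le1.41/(1-\omega)$. This completes the proof.

*Remark 3.* The same order holds for two-sided tests with both error bounds at most $1/20$. For the upper bound, run two one-sided tests side by side. For the lower bound, apply (ii) to the event that $B$ is rejected by time $30N$.

*Remark 4.* For single points, $[1-\omega(\alpha)]/\alpha$ tends, as $\alpha\to0$, to $I(\theta,t)=\int\log(f_\theta/f_t)\,dp_\theta$. This recovers the order of Wald's formula $\log(1/\delta)/I$. At a given $\delta$ that formula can be wrong by any factor. Take Bernoulli trials with probabilities $q\le1/2$ and $qe^{-M}$, where $M\ge2$. Theorem 4 gives the order $q^{-1}[1+M^{-1}\log(1/\delta)]$, and Wald's formula omits the first term.

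Theorem 4 treats one set of alternatives at a time. To serve all of them with one test, let $N$ map $A$ into $[1,\infty]$ and let $A_k=\{\theta\in A:N(\theta)\le2^k\}$, $k\ge0$. Let $L_k$ be the supremum of the numbers $L\ge2$ such that
$$\varphi_{2^k}(1/L;A_k,B)\le2/3 .$$
Put $L_k=0$ if there is no such number, and $L_k=\infty$ if $A_k$ is empty. Define
$$\Sigma(N)=\sum_{k\ge0}e^{-L_k}.$$

**Theorem 5.** *Let $0<\delta\le1/20$. If $\Sigma(N)<\delta$, there is a one-sided test of $B$ of size $\delta$ with $E_\theta\tau\le16N(\theta)$ on $A$.*

*Conversely, let $B$ be a single point $t$. If a one-sided test of size $\delta$ satisfies $P_\theta\{\tau\le N(\theta)\}\ge1/2$ on $A$, in particular if $E_\theta\tau\le N(\theta)/2$, then $\Sigma(1024N)<\delta$.*

*Proof.* For each nonempty $A_k$ choose a number $L_k'$ in the set defining $L_k$, in such a way that $\sum e^{-L'_k}\le\delta$. The construction of Theorem 4 gives a test of size $e^{-L_k'}$ whose expected sample size on $A_k$ is at most $8\cdot2^k$. The smallest of these stopping times proves the first statement.

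For the converse we need fixed sample tests whose sizes are summable. The events $\{\tau\le2^k\}$ will not do, since their sizes increase with $k$. Call $(2^{j-1},2^j]$ the $j$-th window, and let $\delta_j$ be the $P_t$-probability that $\tau$ falls in it. Then $\sum_{j\ge0}\delta_j\le\delta$.

Let $r=1024$ and $r_i=r2^i$. For $0\le i\le k$, cut the first $r2^k$ observations into $r_i$ blocks of length $2^{k-i}$, and run the test on each block. Let $G_{k,i}$ be the event that at least one eighth of these runs stop, and that at least one of them stops in window $k-i$. Let $G_k=\bigcup_iG_{k,i}$.

Single out a run which stops in the window, and apply Hoeffding's inequality to the others. Since $\delta\le1/20$, this gives
$$P_t(G_{k,i})\le\delta_{k-i}\,r_i\,e^{-r_i/100}.$$
As $\sum_ir_ie^{-r_i/100}<1/2$, it follows that $\sum_kP_t(G_k)\le\delta/2$.

Now take $\theta\in A_k$. Let $j_0$ be the first $j$ such that $P_\theta(\tau\le2^j)\ge1/4$. The windows $j_0,\dots,k$ carry probability at least $1/4$. One of them, say window $k-i$, therefore carries at least $2^{-i}/8$. For this $i$ each run stops with probability at least $1/4$, and so
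$$1-P_\theta(G_{k,i})\le e^{-r/32}+e^{-r/8}<1/12 .$$

By Lemma 4 (ii), the term of index $k+10$ in $\Sigma(1024N)$ is at most $P_t(G_k)$. The terms of index less than 10 vanish. This proves the theorem.

The corollary on Bayes estimates in [1] concerns estimation within a fixed distance. In regular finite dimensional families, the preceding results solve the sequential form of that problem explicitly.

Let $\Delta$ be any pseudometric on $\Theta$, for instance the distance between the values of a functional. Say that *$N$ suffices for width $\varepsilon$* if some procedure with decisions in $\Theta$ has $E_\theta\tau\le N(\theta)$ and $P_\theta\{\tau<\infty,\Delta(a,\theta)>\varepsilon\}\le\delta$ for all $\theta$. Assume that a metric $h$ and a constant $b$ have the following properties.

(B4) *There are countably valued estimates $\hat\theta_n$ such that $P_\theta\{nh^2(\hat\theta_n,\theta)\ge y\}\le be^{-y/b}$ for all $\theta$, $n$ and $y\ge0$.*

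(B5) *One has $I(\theta,t)\le b\,h^2(\theta,t)$ for all $\theta,t$.*

For the Hellinger distance, (B4) holds in families of finite metric dimension [19]. Define
$$h_k(t)=\inf\{h(\theta,t):N(\theta)\le2^k,\ \Delta(\theta,t)>\varepsilon\},\qquad W_\varepsilon(N)=\sup_t\sum_{k\ge0}\exp[-2^kh_k^2(t)].$$

**Corollary 2.** *Let $0<\delta\le1/20$. There is a constant $c$, depending only on $b$, with the following properties. Under (B4), if $W_\varepsilon(N)\le\delta$, then $cN$ suffices for width $\varepsilon$. Under (B5), if $N$ suffices for width $\varepsilon$, then $W_{2\varepsilon}(cN)\le\delta$.*

*Proof.* Let $q$ be a large integer. At time $q2^k$, stop if some $\theta'$ with $N(\theta')\le2^k$ lies within $h$-distance $2^{-k/2}/2$ of the estimate, and announce $\theta'$.

The hypothesis implies $2^kh_k^2(t)\ge1$. Under $P_t$, an error at stage $k$ therefore requires $h(\hat\theta,t)\ge h_k(t)/2$. This has probability at most $b\exp[-q2^kh_k^2(t)/(4b)]$. For $q$ large, the sum of these probabilities is at most $\delta/C$, where $C$ is the constant of Lemma 2. Also, the procedure stops by time $2qN(t)$ with probability at least $1-be^{-q/(4b)}\ge1/2$. Lemma 2, whose proof does not use the compactness of $D$, gives the first statement.

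For the second, fix $t$. Reject $t$ when the given procedure ends with $\Delta(a,t)>\varepsilon$. This is a one-sided test of size $\delta$. On $A=\{\theta:\Delta(\theta,t)>2\varepsilon\}$ it stops by time $4N(\theta)$ with probability at least $1/2$. Theorem 5 gives $\Sigma(4096N)<\delta$.

By Jensen's inequality, $\varphi_n(\alpha;\{\theta\},\{t\})\ge\exp[-n\alpha I(\theta,t)]$. Hence $L_k\le2.5\,b\,2^kh_k^2(t)$, both sides being computed for $4096N$ and $2\varepsilon$. Multiply $4096N$ by a power of two which is at least $\max(1,2.5b)$. This shifts the index $k$ and absorbs the factor $2.5b$, which gives the result.

For the sign of a normal mean, the convergence of this series is Farrell's condition [11]. As $\theta\to0$, the order $\theta^{-2}\log\log(1/|\theta|)$ can be attained, and no smaller order can.

The constants above have not been optimized. For a general composite hypothesis, the series of Theorem 5 has been shown only to be sufficient. The necessary and sufficient condition in that case is the one of Theorem 1.
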